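\documentclass[journal,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short convergence proof for constrained optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Corless, Quinn, Boufelja and Shorten that their modified Sinkhorn-Knopp (SK) algorithm converges to the optimal transport plan with prescribed zeroes. Each scaling factor in the algorithm is a weighted mean formed from the preceding factors, or a fractional power of such a mean, so convergence follows from a geometric series. One algebraic identity then shows that the limit is the unique minimizer. No projection theorem, fixed-point theorem or duality is needed. The proof also yields computable error bounds, which we illustrate on an electric vehicle charging problem.
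\end{abstract}

\section{Introduction: Optimal Transport (OT) with Forbidden Pairs}

Optimal transport (OT) asks for the cheapest way to move a resource from a collection of sources to a collection of targets. It is used in economics, control and machine learning, often for problems too large for general linear programming methods. A standard remedy is to add an entropic term to the cost. The optimal plan can then be computed by the Sinkhorn-Knopp (SK) algorithm, which rescales the rows and columns of a matrix in turn \cite{SK,Cuturi}.

In many applications certain source-target pairs are forbidden. An energy provider, for instance, may decline to serve some class of vehicles. It can then be impossible to meet all the supplies and demands, and the SK iterates oscillate \cite{BV}. Corless, Quinn, Boufelja and Shorten \cite{CQBS} keep the source constraints, replace the target constraints by a penalty, and modify the SK algorithm accordingly. Their main theorem states that the modified algorithm converges to the solution of the penalized problem.

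The aim of this paper is to prove that theorem, under the same hypotheses, as simply as we can. Apart from algebra and passage to the limit, we use three facts: a weighted mean of numbers in an interval lies in that interval; a real sequence with geometrically decaying increments converges; and $\log x\le x-1$, with equality only at $x=1$.

\section{Prior Work on Convergence of SK-Type Algorithms}
\label{sec:prior}

Two methods of proof are available. In \cite{CQBS}, the algorithm is identified, by means of Lagrange multipliers, with a sequence of alternating Kullback-Leibler projections in an enlarged space. Convergence and optimality are then supplied by a general theorem of Bregman \cite{Bregman}. This method is extended to arbitrary linear constraints in \cite{LCS}.

The second method, which is the shorter one, is by contraction. Chizat, Peyr\'e, Schmitzer and Vialard \cite{Chizat} show that, when both marginals are penalized, the update of the cumulative scalings contracts the Thompson metric; see also \cite{Sejourne}. The case of one exact marginal is analysed in \cite{FK}. Closest to the present setting, Ouyang, Jiang, Lv, Zhang and Meng \cite[Theorem~2 and Proposition~4]{Ouyang} treat one exact marginal and a kernel with zeroes, and show that the dual update is a contraction in the maximum norm. The linear rate obtained below is therefore known. Our contribution is the simpler argument, which is compared with both methods in Remark~\ref{rem:compare}.

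The ideas in that argument are classical. For the unmodified SK algorithm, the observation that each row or column sum is a convex combination of reciprocals of the preceding sums goes back to Sinkhorn \cite{Sinkhorn}, and Brossard and Leuridan \cite{BL} base their analysis on recursions of this kind. There, averaging alone does not force the scaling factors to approach one, and further work is required. In the modified algorithm, the fractional exponent does all of that work. Summing successive corrections as a geometric series is familiar from \cite{FL}, and our optimality identity is a form of the Pythagorean identity of Csisz\'ar \cite{Csiszar}. We prove everything that we use.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:main} states the algorithm and the theorem. Section~\ref{sec:min} gives a test for optimality, and Section~\ref{sec:conv} completes the proof. An example follows in Section~\ref{sec:example}.

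\section{The OT Problem with Prior Zero-Constraints}
\label{sec:problem}

We follow the notation of \cite{CQBS}. Source $i\in\{1,\dots,m\}$ holds mass $\tilde u_i>0$, and target $j\in\{1,\dots,n\}$ requests mass $\tilde v_j>0$. The two totals need not agree.

\paragraph{Allowable plans}
Let $\mathcal Z$ be the set of forbidden pairs $(i,j)$. As in \cite{CQBS}, the only assumption on $\mathcal Z$ is that every row and every column contains a pair outside it. Let $\mathcal V(\tilde u)$ be the set of nonnegative $m\times n$ matrices $T=\{t_{ij}\}$ that vanish on $\mathcal Z$ and satisfy $\sum_j t_{ij}=\tilde u_i$ for all $i$. The vector of column sums of $T$ is denoted by $v_T$.

\paragraph{The regularized cost}
For $t\ge0$ and $s>0$, put
\[
kl(t|s)\equiv t\log(t/s)-t+s ,
\]
with $0\log0=0$. Then $kl(t|s)\ge0$, with equality only if $t=s$. This is clear for $t=0$, and otherwise it is $\log x\le x-1$ at $x=s/t$. We write $KL$ for the sum of $kl$ over all entries of two vectors, or over the entries $(i,j)\notin\mathcal Z$ of two matrices.

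The transport costs are encoded in a matrix $K=\{k_{ij}\}$ that is zero on $\mathcal Z$ and positive elsewhere. In \cite{CQBS}, its positive entries are $\tilde t_{ij}\exp(-c_{ij}/\gamma_0)$, for unit costs $c_{ij}$, an ideal plan $\{\tilde t_{ij}\}$ and a regularization weight $\gamma_0$. This particular form plays no role below.

\paragraph{The penalized problem}
Given $\gamma>0$, the problem is
\begin{equation}
\min_{T\in\mathcal V(\tilde u)}f(T),\qquad
f(T)\equiv KL(T|K)+\gamma KL(v_T|\tilde v).
\label{eq:opt}
\end{equation}

\section{Main Result: The Modified SK Algorithm Converges}
\label{sec:main}

Throughout, $\theta\equiv\gamma/(1+\gamma)$, so that $0<\theta<1$. The algorithm of \cite{CQBS} is the following.

\medskip\noindent
{\bf Algorithm 1.} Start from $T(0)=K$ and $v(0)=\tilde v$. For $l=0,1,\dots$, compute
\begin{align}
c_{1i}(l+1)&=\frac{\tilde u_i}{\sum_j t_{ij}(l)},\label{eq:c1}\\
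c_{2j}(l+1)&=\left(\frac{v_j(l)}{\sum_i c_{1i}(l+1)t_{ij}(l)}\right)^{\theta},\label{eq:c2}\\
t_{ij}(l+1)&=c_{1i}(l+1)\,t_{ij}(l)\,c_{2j}(l+1),\label{eq:t}\\
v_j(l+1)&=c_{2j}(l+1)^{-1/\gamma}\,v_j(l).\label{eq:v}
\end{align}

By induction, $T(l)$ is zero on $\mathcal Z$ and positive elsewhere, and all the denominators, factors and $v_j(l)$ are positive. Hence the algorithm is well defined. The next statement is \cite[Theorem~1]{CQBS}, which we prove in Section~\ref{sec:conv}.

\medskip
\begin{theorem}
\label{th:main}
The sequence $\{T(l),v(l)\}$ of Algorithm~1 converges to a limit $(T^*,v^*)$, and $T^*$ is the unique minimizer for \eqref{eq:opt}.
\end{theorem}
\medskip

The same proof bounds the error in terms of
\[
\mu(l)\equiv\max_j|\log c_{2j}(l)|,\qquad l\ge1,
\]
which can be read off while the algorithm runs.

\medskip
\begin{corollary}
\label{cor:rate}
For $l\ge1$ and $(i,j)\notin\mathcal Z$, we have $\mu(l)\le\theta^{l-1}\mu(1)$ and
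\begin{equation}
\left|\log\frac{t_{ij}(l)}{t^*_{ij}}\right|\le(1+2\gamma)\mu(l),\quad
\left|\log\frac{v_j(l)}{v^*_j}\right|\le\mu(l).
\label{eq:rate}
\end{equation}
\end{corollary}
\medskip

\begin{remark}
\label{rem:compare}
The proof saves the following steps in the methods of Section~\ref{sec:prior}.
\begin{itemize}
\item[(a)] It dispenses with Bregman's theorem, which carries the whole convergence argument in \cite{CQBS}. The enlarged space and the two projection computations disappear with it.
\item[(b)] A proof by contraction rewrites Algorithm~1 as an iteration on cumulative scalings or dual potentials, proves a Lipschitz estimate for that map at two arbitrary points, obtains a fixed point, and translates back to $(T,v)$. We work on \eqref{eq:c1}--\eqref{eq:v} as they stand. Our inequality $\mu(l+1)\le\theta\mu(l)$ is the case of the Lipschitz estimate that concerns consecutive iterates. No other case is needed, and this one follows from substituting two sums into \eqref{eq:c1} and \eqref{eq:c2}.
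\item[(c)] Optimality is obtained without a dual problem, multipliers or derivatives. Nothing has to be known about the minimizer beforehand: its existence, its uniqueness and its positivity outside $\mathcal Z$ are all conclusions.
\end{itemize}
\end{remark}

\section{A Property That Identifies the Minimizer, $T^*$}
\label{sec:min}

\begin{lemma}
\label{lem:opt}
Let $T^*\in\mathcal V(\tilde u)$ be positive outside $\mathcal Z$, and let $v^*=v_{T^*}$. Suppose that there are numbers $\alpha_1,\dots,\alpha_m$ with
\begin{equation}
\log\frac{t^*_{ij}}{k_{ij}}+\gamma\log\frac{v^*_j}{\tilde v_j}=\alpha_i
\quad\text{for all }(i,j)\notin\mathcal Z.
\label{eq:test}
\end{equation}
Then every $T\in\mathcal V(\tilde u)$ satisfies
\begin{equation}
f(T)-f(T^*)=KL(T|T^*)+\gamma KL(v_T|v^*),
\label{eq:pyth}
\end{equation}
and $T^*$ is the unique minimizer for \eqref{eq:opt}.
\end{lemma}

\begin{IEEEproof}
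For $t\ge0$ and $s,k>0$, the definition of $kl$ gives
\[
kl(t|k)-kl(s|k)=kl(t|s)+(t-s)\log(s/k).
\]
Apply this to each term of $f(T)-f(T^*)$. Since the $j$th entry of $v_T-v^*$ is $\sum_i(t_{ij}-t^*_{ij})$, the left side of \eqref{eq:pyth} minus the right side is
\[
\sum_{(i,j)\notin\mathcal Z}(t_{ij}-t^*_{ij})
\left(\log\frac{t^*_{ij}}{k_{ij}}+\gamma\log\frac{v^*_j}{\tilde v_j}\right).
\]
By \eqref{eq:test}, this equals $\sum_i\alpha_i(\tilde u_i-\tilde u_i)=0$. So \eqref{eq:pyth} holds, and its right side is positive unless $T=T^*$.
\end{IEEEproof}

\section{Convergence by Averaging}
\label{sec:conv}

\begin{lemma}
\label{lem:mean}
For all $l\ge1$ and all $i,j$,
\begin{equation}
\sum_j\frac{t_{ij}(l)}{c_{2j}(l)}=\tilde u_i,\qquad
\sum_i t_{ij}(l)=v_j(l),
\label{eq:sums}
\end{equation}
and
\begin{equation}
|\log c_{1i}(l+1)|\le\mu(l),\qquad \mu(l+1)\le\theta\mu(l).
\label{eq:decay}
\end{equation}
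\end{lemma}

\begin{IEEEproof}
By \eqref{eq:t}, $t_{ij}(l)/c_{2j}(l)=c_{1i}(l)t_{ij}(l-1)$. The sum of this over $j$ is $\tilde u_i$, by \eqref{eq:c1}. Its sum over $i$ is $c_{2j}(l)^{-1-1/\gamma}v_j(l-1)=v_j(l)/c_{2j}(l)$, by \eqref{eq:c2} and \eqref{eq:v}. This proves \eqref{eq:sums}.

Now substitute \eqref{eq:sums} for the numerators in \eqref{eq:c1} and \eqref{eq:c2}:
\begin{align*}
c_{1i}(l+1)&=\frac{\sum_j t_{ij}(l)\,c_{2j}(l)^{-1}}{\sum_j t_{ij}(l)},\\
c_{2j}(l+1)^{-1/\theta}&=\frac{\sum_i t_{ij}(l)\,c_{1i}(l+1)}{\sum_i t_{ij}(l)}.
\end{align*}
Both right sides are weighted means. The numbers $c_{2j}(l)^{-1}$ lie in $[e^{-\mu(l)},e^{\mu(l)}]$. Hence so do the $c_{1i}(l+1)$, and hence so do the $c_{2j}(l+1)^{-1/\theta}$. Taking logarithms gives \eqref{eq:decay}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $(i,j)\notin\mathcal Z$ and $l\ge1$. By \eqref{eq:t}, \eqref{eq:v} and \eqref{eq:decay},
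\begin{equation}
\begin{aligned}
|\log t_{ij}(l+1)-\log t_{ij}(l)|&\le(1+\theta)\,\mu(l),\\
|\log v_j(l+1)-\log v_j(l)|&\le(\theta/\gamma)\,\mu(l),
\end{aligned}
\label{eq:steps}
\end{equation}
and $\mu(l)\le\theta^{l-1}\mu(1)$. So both logarithms have finite limits. Thus $(T(l),v(l))$ converges to a pair $(T^*,v^*)$, where $v^*$ is positive and $T^*$ is zero on $\mathcal Z$ and positive elsewhere. Since $c_{2j}(l)\to1$, letting $l\to\infty$ in \eqref{eq:sums} gives $T^*\in\mathcal V(\tilde u)$ and $v^*=v_{T^*}$.

For $(i,j)\notin\mathcal Z$, the quantity
\[
\log\frac{t_{ij}(l)}{k_{ij}}+\gamma\log\frac{v_j(l)}{\tilde v_j}
\]
is zero at $l=0$. Passing from $l$ to $l+1$ adds $\log c_{1i}(l+1)$ to it, because the column factors in \eqref{eq:t} and \eqref{eq:v} cancel. It is therefore independent of $j$ for every $l$, and so is its limit. This is \eqref{eq:test}, and Lemma~\ref{lem:opt} shows that $T^*$ is the unique minimizer.\hfill$\blacksquare$

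\subsection{Proof of Corollary~\ref{cor:rate}}

The bound on $\mu(l)$ was noted above. By \eqref{eq:decay}, we also have $\sum_{p\ge l}\mu(p)\le\mu(l)/(1-\theta)=(1+\gamma)\mu(l)$. Summing \eqref{eq:steps} from $l$ onwards gives \eqref{eq:rate}, since $(1+\theta)(1+\gamma)=1+2\gamma$ and $(\theta/\gamma)(1+\gamma)=1$.\hfill$\blacksquare$

\medskip
\begin{remark}
The description of the minimizer in \cite[Lemmas~1 and~2]{CQBS} also follows. We have already seen that $T^*$ is positive outside $\mathcal Z$. By \eqref{eq:decay}, the products $d_{1i}=\prod_{l\ge1}c_{1i}(l)$ and $d_{2j}=\prod_{l\ge1}c_{2j}(l)$ converge to positive numbers. (Their partial products are the variables of Algorithm~2 in \cite{CQBS}.) We have $t^*_{ij}=d_{1i}k_{ij}d_{2j}$ and $v^*_j=d_{2j}^{-1/\gamma}\tilde v_j$, so the row and column sums of $T^*$ give
\[
d_{1i}=\frac{\tilde u_i}{\sum_j k_{ij}d_{2j}},\qquad
d_{2j}=\left(\frac{\tilde v_j}{\sum_i d_{1i}k_{ij}}\right)^{\theta}.
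\]
Conversely, take any positive solution of these equations. The matrix $\{d_{1i}k_{ij}d_{2j}\}$ has row sums $\tilde u_i$ and column sums $d_{2j}^{-1/\gamma}\tilde v_j$. It satisfies \eqref{eq:test} with $\alpha_i=\log d_{1i}$, and so it is the minimizer.
\end{remark}

\section{Example: Charging Electric Vehicles}
\label{sec:example}

In the application of \cite{CQBS}, vehicle $i$ needs energy $\tilde u_i$, provider $j$ nominally offers $\tilde v_j$, and $\mathcal Z$ lists the pairs that may not trade. The simulation reported there has $10{,}000$ vehicles, $10$ providers and $\gamma=1.005$, so that $\theta<0.502$. Corollary~\ref{cor:rate} bounds the logarithmic error in every allowed entry of the plan by $3.01\,\mu(l)$, a number computed from just ten factors. For $l\ge23$, this bound is at most $10^{-6}\mu(1)$.

To see that the rate $\theta$ cannot be improved in general, suppose that each vehicle may use exactly one provider. Let $U_j>0$ be the total demand of the vehicles assigned to provider $j$. The row scaling sets the single allowed entry of row $i$ to $\tilde u_i$, so the denominator in \eqref{eq:c2} is always $U_j$. Then $c_{2j}(l+1)=(v_j(l)/U_j)^\theta$ and $v_j(l+1)=c_{2j}(l+1)U_j$, whence
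\[
c_{2j}(l)=\frac{v_j(l)}{U_j}=\left(\frac{\tilde v_j}{U_j}\right)^{\theta^l},\qquad l\ge1.
\]
Thus $v^*_j=U_j$, and the logarithmic error in $v_j(l)$ is multiplied by exactly $\theta$ at each iteration. The second bound in \eqref{eq:rate} is an equality for any $j$ that attains the maximum in $\mu(l)$.

\section{Conclusions}

The convergence theorem of \cite{CQBS} rests on two features of Algorithm~1. Its scaling factors are produced by averaging and by raising to a fractional power, which makes their logarithms summable. Its column factors cancel from $t_{ij}v_j^\gamma$, which makes the limit optimal. Prescribed zeroes cause no difficulty, since they are merely zero weights in a mean. The argument depends on $\theta<1$ and on the row and column structure, so it does not replace Bregman's theorem for the general linear constraints of \cite{LCS}. It would be interesting to know which of those constraints admit a similar proof.

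\begin{thebibliography}{99}

\bibitem{SK}
R.~Sinkhorn and P.~Knopp, ``Concerning nonnegative matrices and doubly stochastic matrices,'' \emph{Pacific J. Math.}, vol.~21, no.~2, pp.~343--348, 1967.

\bibitem{Cuturi}
M.~Cuturi, ``Sinkhorn distances: Lightspeed computation of optimal transport,'' in \emph{Advances in Neural Information Processing Systems}, vol.~26, 2013.

\bibitem{BV}
A.~Baradat and E.~Ventre, ``Convergence of the Sinkhorn algorithm when the Schr\"odinger problem has no solution,'' arXiv:2207.02977, 2022.

\bibitem{CQBS}
M.~Corless, A.~Quinn, S.~Boufelja~Y., and R.~Shorten, ``Algorithms for constrained optimal transport,'' arXiv:2404.00003, 2024.

\bibitem{Bregman}
L.~M. Bregman, ``The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~7, no.~3, pp.~200--217, 1967.

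\bibitem{LCS}
A.~Langbridge, M.~Corless, and R.~Shorten, ``Sinkhorn-Knopp balancing with generalised martingale-type constraints,'' arXiv:2606.26739, 2026.

\bibitem{Chizat}
L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X. Vialard, ``Scaling algorithms for unbalanced optimal transport problems,'' \emph{Math. Comp.}, vol.~87, no.~314, pp.~2563--2609, 2018.

\bibitem{Sejourne}
T.~S\'ejourn\'e, J.~Feydy, F.-X. Vialard, A.~Trouv\'e, and G.~Peyr\'e, ``Sinkhorn divergences for unbalanced optimal transport,'' arXiv:1910.12958, 2019.

\bibitem{FK}
T.~Fukunaga and H.~Kasai, ``On the convergence of semi-relaxed Sinkhorn with marginal constraint and OT distance gaps,'' arXiv:2205.13846, 2022.

\bibitem{Ouyang}
X.~Ouyang, X.~Jiang, J.~Lv, J.~Zhang, and C.~Meng, ``The missing certificate: Sparse Sinkhorn for semi-relaxed optimal transport,'' arXiv:2612.10410, 2026.

\bibitem{Sinkhorn}
R.~Sinkhorn, ``A relationship between arbitrary positive matrices and doubly stochastic matrices,'' \emph{Ann. Math. Statist.}, vol.~35, no.~2, pp.~876--879, 1964.

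\bibitem{BL}
J.~Brossard and C.~Leuridan, ``Iterated proportional fitting procedure and infinite products of stochastic matrices,'' in \emph{S\'eminaire de Probabilit\'es XLIX}, Springer, 2018; arXiv:1606.09126.

\bibitem{FL}
J.~Franklin and J.~Lorenz, ``On the scaling of multidimensional matrices,'' \emph{Linear Algebra Appl.}, vol.~114/115, pp.~717--735, 1989.

\bibitem{Csiszar}
I.~Csisz\'ar, ``$I$-divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, vol.~3, no.~1, pp.~146--158, 1975.

\end{thebibliography}

\end{document}
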